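# Adaptive Harmonic Steady-State Control with Fixed Gains and Plant Transients: Two-Sensor Failure in Discrete Time and One-Sensor Convergence in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive harmonic steady-state (AHSS) control is designed to cancel a sinusoid of known frequency in an unknown stable linear system without external excitation. Its original analysis assumes that the system is in steady state at every update. This paper drops that assumption and keeps the gains fixed. First, consider any gains and any stable two-sensor system whose response has rank two at the disturbance frequency. For every $\delta>0$ and every sufficiently long update period, we construct a perturbation of the system of size at most $\delta$ for which AHSS fails on an open set of initial conditions. On this set, where the initial error is large and the initial estimate is nearly singular, the estimate collapses to rank one and the error stays near its initial size forever. Second, for one sensor, we show that the continuous-time form of AHSS needs no separation of time scales. If the adaptation gain does not exceed the control gain, then it rejects a single tone from almost every initial condition, on every stable system with nonzero response at that tone.

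## I. Introduction

Harmonic controllers are widely used against tonal noise [1] and helicopter vibration [2]. They adjust the amplitude and phase of a sinusoidal input using an estimate of the frequency response. If that estimate is identified online, then convergence is usually secured by adding an excitation signal [3].

Kamaldar and Hoagg [4] introduced AHSS control, a multivariable algorithm with no added excitation. They proved single-input single-output (SISO) convergence for all gains and all initial estimates outside one ray. A related algorithm for systems with at least as many inputs as outputs is analyzed in [5]. The proof in [4] replaces the system by its steady-state map. To justify this step, [4] recommends an update period longer than four time constants of the slowest mode.

Other controllers have been analyzed with the dynamics included, using averaging [6], switching among estimates [7], adaptively decreasing gains [8], or a dense search [9]. It is also known that unmodeled dynamics can destabilize adaptive controllers [10] and can make their estimates periodic or chaotic [11]. These results do not say whether AHSS, with gains fixed in advance, works on the actual system.

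We prove one negative and one positive result on this question. The negative result, Theorem 2, concerns the algorithm of [4] without modification. With two sensors, no choice of gains makes its almost-global convergence robust, and a long update period does not help. A faint echo from one actuator to one sensor creates an open set of bounded trajectories that never reject the disturbance. By Theorem 1, such trajectories have measure zero in the steady-state model.

The positive result, Theorem 3, concerns the same equations with differences replaced by derivatives. With one sensor, they have a Lyapunov function that does not involve the system. If the adaptation gain is at most the control gain, then this function yields almost-global rejection regardless of the order, phase, gain, or settling time of the system.

All results are for one tone. We do not settle the one-sensor case in discrete time or the multi-sensor case in continuous time.

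## II. Notation

The conjugate transpose of $A$ is $A^*$. The 2-norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_{\rm F}$, and the $H^\infty$ norm is $\|\cdot\|_\infty$. The argument of $z\in\mathbb C$ is $\angle z\in(-\pi,\pi]$. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants. "Almost every" refers to Lebesgue measure.

## III. Problem Formulation

The plant is

$$\dot x=Ax+Bu+D_1d,\qquad y=Cx+Du+D_2d,\tag{1}$$

where $A$ is asymptotically stable, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^\ell$, and $d$ is a sinusoid of known frequency $\omega>0$. Let $G_{yu}$ and $G_{yd}$ be the transfer functions from $u$ and $d$ to $y$. Define $M_*\triangleq G_{yu}(\jmath\omega)$, and let $\hat d\in\mathbb C^\ell$ be the complex amplitude of the steady-state response to $d$. Throughout, $\operatorname{rank}M_*=\ell$, so exact rejection is possible.

The output is sampled uniformly, a fixed number of times (at least three) per period $2\pi/\omega$. The update period $T_{\rm s}$ is a multiple of $2\pi/\omega$. On $[kT_{\rm s},(k+1)T_{\rm s})$, the control is $u(t)=\operatorname{Re}(u_ke^{\jmath\omega t})$. The discrete Fourier transform (DFT) value $y_k$ is the average of $2y(t)e^{-\jmath\omega t}$ over the samples in that interval. Our $y_k$ is called $y_{k+1}$ in [4].

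For a bounded two-sided sequence $(u_k)$, the unique bounded solution of (1) satisfies

$$\|y_k-M_*u_k-\hat d\|\le\Gamma\sup_{j\le k}\|u_j-u_{j-1}\|.\tag{2}$$

We call the smallest such $\Gamma$ the *transient gain*. Each update starts an exponentially decaying transient, and the number of samples in the DFT is proportional to $T_{\rm s}$. Thus, $\Gamma=O(1/T_{\rm s})$ for a fixed plant. Other initial states add an exponentially decaying term to $y_k$.

The *steady-state model* of [4] is

$$y_k=M_*u_k+\hat d.\tag{3}$$

## IV. Adaptive Harmonic Steady-State Control

Let $\mu,\gamma\in(0,1]$ and $\nu_1,\nu_2>0$. For the estimate $M_k\in\mathbb C^{\ell\times m}$, define

$$g_k\triangleq M_k^*y_k,\qquad \rho_k\triangleq\frac{\mu}{\nu_1+\|M_k\|_{\rm F}^2},\qquad \eta_k\triangleq\frac{\gamma}{\nu_2+\|g_k\|^2},$$

and $r_k\triangleq M_kg_k+(y_{k+1}-y_k)/\rho_k$. The AHSS control of [4] can be written as

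$$u_{k+1}=u_k-\rho_kg_k,\qquad M_{k+1}=M_k-\eta_kr_kg_k^*.\tag{4}$$

The estimator is a damped and regularized Broyden update [12]. Since $g_k^*=y_k^*M_k$, it acts by left multiplication:

$$M_{k+1}=L_kM_k,\qquad L_k\triangleq I-\eta_kr_ky_k^*,\qquad \det L_k=1-\eta_ky_k^*r_k.\tag{5}$$

These identities hold for every plant. The next result uses them to show that, in the steady-state model, AHSS almost never stays bounded without converging. The proof is in Appendix A.

**Theorem 1.** Consider (3) and (4), where $\operatorname{rank}M_*=\ell$, $\mu,\gamma\in(0,1]$, and $\nu_1,\nu_2>0$. Then, for almost every $(u_0,M_0)$, either $y_k\to0$ or $y_k$ is unbounded.

We do not determine whether the second alternative has measure zero.

## V. Stability Analysis with Two Sensors

The conclusion of Theorem 1 can fail for arbitrarily small transients. The proof of the following result is in Appendix C.

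**Theorem 2.** Consider (1), where $\ell=\operatorname{rank}M_*=2$. Let $\mu,\gamma\in(0,1]$, $\nu_1,\nu_2>0$, and $\delta\in(0,1)$. Then, for every sufficiently long update period $T_{\rm s}$, there is a plant of the form (1), with transfer functions $\tilde G_{yu}$ and $G_{yd}$, for which the following statements hold:

*i)* $\|\tilde G_{yu}-G_{yu}\|_\infty\le\delta$ and $\operatorname{rank}\tilde G_{yu}(\jmath\omega)=2$. The transient gain is at most $\delta$, and every mode has time constant at most $\delta T_{\rm s}$.

*ii)* For every disturbance and every sufficiently large $R$, there is a nonempty open set of initial conditions $(x(0),u_0,M_0)$ from which (4) yields

$$(1-\delta)R\le\|y_k\|\le(1+\delta)R\qquad\text{for all }k\ge0.$$

On this set, $u_k$ is bounded but does not converge, and the second singular value of $M_k$ tends to zero exponentially.

By *i)*, the perturbed plant meets the update-period recommendation of [4] with any desired margin. The perturbation depends on $T_{\rm s}$, and the open set that we construct is small and consists of nearly singular estimates. Thus, Theorem 2 rules out an almost-global guarantee, but it does not say that failure is typical.

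The perturbation is a weak echo with coefficients $h_0,\dots,h_N$. Near a rank-one estimate, the rescaled closed loop is approximated by the scalar complex system

$$f_k=q_k+p_k,\qquad q_{k+1}=q_k-\rho f_k,\qquad p_{k+1}=(1-\gamma)p_k+a_k,\tag{6}$$

$$a_k=\Big(\frac1{f_k}\sum_{j=0}^Nh_jf_{k-j}\Big)^*.\tag{7}$$

Here, $q_k$ represents the control, $f_k$ represents $g_k$, and $p_k$ represents the entry of $M_k$ that multiplies the unrejected output. The state is $(p_k,q_k,\dots,q_{k-N})$, where $f_{k-j}=(q_{k-j}-q_{k-j+1})/\rho$ for $j\ge1$.

The division in (7) comes from the normalization in (4). After $f_k$ has decayed, the echo of an earlier step produces a large correction $a_k$, which restarts the cycle. In this approximation, $(\det L_k)^*=\rho+f_{k+1}/f_k$. The next result provides an attracting cycle on which this quantity vanishes at one step. The proof is in Appendix B.

**Proposition 1.** Let $\gamma\in(0,1]$. For all but countably many $\rho\in(0,1)$, there exist $N$ and real $h_0,\dots,h_N$ such that (6) and (7) have a real, locally exponentially stable, $N$-periodic solution with $f_k\ne0$ for all $k$ and $f_{n+1}=-\rho f_n$ for some $n$.

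## VI. Stability Analysis with One Sensor

We now update continuously. Let $u(t)=\operatorname{Re}(\hat u(t)e^{\jmath\omega t})$, and replace the DFT by the standard recursive demodulator

$$\dot{\hat y}=\beta e^{-\jmath\omega t}\big[y-\operatorname{Re}(\hat ye^{\jmath\omega t})\big],\qquad\beta>0.\tag{8}$$

Replacing the differences in (4) by derivatives yields

$$\dot{\hat u}=-\rho g,\qquad \dot M=-\frac{\gamma}{\nu_2+\|g\|^2}\Big(Mg+\frac{\dot{\hat y}}{\rho}\Big)g^*,\tag{9}$$

where $g\triangleq M^*\hat y$ and $\rho\triangleq\mu/(\nu_1+\|M\|_{\rm F}^2)$. The derivative $\dot{\hat y}$ is available from (8).

The Lyapunov analysis in [4] uses the estimation error and requires (3). The following identity requires no model.

**Proposition 2.** Consider (9), where $\ell=1$, $M(0)\ne0$, and $\hat y$ is any continuously differentiable signal. Define $a\triangleq\|M\|^2$, $b\triangleq|\hat y|^2$, $\kappa\triangleq\mu/\gamma$, and

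$$V\triangleq(\nu_1+a)^\kappa b+\kappa\nu_2\int_1^a\frac{(\nu_1+s)^{\kappa-1}}{s}\,{\rm d}s.$$

Then, on the interval of existence,

$$\dot V=-\frac2\mu(\nu_1+a)^{\kappa+1}\|\dot{\hat u}\|^2.\tag{10}$$

*Proof.* By (9), $\dot M=-\gamma(ab+\hat y^*\dot{\hat y}/\rho)M/(\nu_2+ab)$. Hence, $M$ does not vanish, and

$$\dot b+\kappa\frac{\nu_2+ab}{a(\nu_1+a)}\dot a=-2\rho ab.$$

Multiplying by $(\nu_1+a)^\kappa$ and using $\|\dot{\hat u}\|^2=\rho^2ab$ gives (10). ∎

If the control keeps moving, then (10) drives $M$ toward zero and slows the loop. In a slow loop, the estimator moves $M$ in a fixed direction determined by $M_*$. These two effects cannot both continue indefinitely, which leads to the next result. The proof is in Appendix D.

**Theorem 3.** Consider (1), (8), and (9), where $\ell=1$, $M_*\ne0$, $\beta,\nu_1,\nu_2>0$, and $0<\gamma\le\mu$. Then, for almost every $(x(0),\hat y(0),\hat u(0),M(0))$, the solution exists for all $t\ge0$, $\hat u$ and $M$ converge, $y$ is square integrable, and $y(t)\to0$.

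## VII. Examples

The following examples are analytical.

**Example 1.** *Two decoupled channels.* Let $G_{yu}=G_{yd}=I_2$ and $\hat d=[0\ \ R]^{\rm T}$. This plant has no modes and $\Gamma=0$, so Appendix C applies for every update period. It changes the gain slightly and adds a weak echo from the first actuator to the second sensor. For large $R$, the trajectories in Theorem 2 satisfy $\|y_k\|\ge(1-\delta)\|\hat d\|$ for all $k$. The disturbance is therefore essentially unattenuated. △

**Example 2.** *A lightly damped duct.* Consider the SISO acoustic duct of [4], with the modal damping ratios as parameters. As they tend to zero, the recommended update period tends to infinity. Theorem 3 applies with one set of gains to all positive damping ratios for which $M_*\ne0$. △

## Appendix A: Proof of Theorem 1

For each $k$, $\det(M_kM_k^*)$ is a real-analytic function of $(u_0,M_0)$ that is positive at $M_0=M_*$. Thus, for almost every initial condition, $M_*M_0^*$ and all $L_k$ are nonsingular. Fix such an initial condition, and assume that $y_k$ is bounded.

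By (3), $r_k=(M_k-M_*)g_k$. As in [4, Prop. 1], expanding (4) gives

$$\|M_{k+1}-M_*\|_{\rm F}^2\le\|M_k-M_*\|_{\rm F}^2-\eta_k\|r_k\|^2.$$

Hence, $M_k$ and $g_k$ are bounded, and $r_k$ is square summable.

By (5), $g_k$ lies in the range of $M_0^*$, on which $M_*$ is injective. Therefore, $\|M_kg_k\|\ge c\|g_k\|-\|r_k\|$ for some $c>0$. Also,

$$g_{k+1}=(I-\rho_kM_k^*M_k)g_k+O(\|r_k\|),\qquad 0\le\rho_kM_k^*M_k\le I.$$

It follows that $\|g_{k+1}\|^2\le(1-c')\|g_k\|^2+O(\|r_k\|^2)$ for some $c'>0$. Thus, $g_k$ is square summable, and $M_k$ and $\eta_k/\rho_k$ have bounded variation.

Since $y_k^*r_k=\|g_k\|^2+y_k^*(y_{k+1}-y_k)/\rho_k$, (5) implies that

$$\ln|\det L_k|+\frac{\eta_k}{2\rho_k}\big(\|y_{k+1}\|^2-\|y_k\|^2\big)$$

is summable. Summation by parts shows that the partial sums of $\ln|\det L_k|$ are bounded. Hence, $\lim M_k$ has rank $\ell$, and $g_k\to0$ implies $y_k\to0$. ∎

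## Appendix B: Proof of Proposition 1

Let $z$ denote the unit delay. In (6), the transfer function from $a$ to $f$ is

$$\phi(z)=\frac{z(1-z)}{[1-(1-\rho)z][1-(1-\gamma)z]}.$$

For $\rho\ne\gamma$, its coefficients are $\phi_j=0$ for $j\le0$ and

$$\phi_j=\frac{\gamma(1-\gamma)^{j-1}-\rho(1-\rho)^{j-1}}{\gamma-\rho},\qquad j\ge1.$$

Let $\lambda\triangleq\max\{1-\rho,1-\gamma\}$. Then, $\phi_j/\lambda^j\to-K$ for some $K>0$. Define $t_*\triangleq\lambda+\rho$ and $\psi_j\triangleq t_*\phi_j-\lambda^j$ for $j\ge0$.

On each side of $\rho=\gamma$, and for $j\ge1$, $\phi_j$ and $\psi_j$ are polynomials in $\rho$ of degrees $j-1$ and $j$. Exclude their roots and $\rho=\gamma$. Then, $|\phi_j|\asymp|\psi_j|\asymp\lambda^j$ for $j\ge1$, and

$$\frac{\psi_j}{\lambda^j}\to-(1+t_*K),\qquad \frac{t_*|\phi_j|}{|\psi_j|}\to\frac{t_*K}{1+t_*K}<1.\tag{11}$$

Fix a large integer $J$, to be chosen in Step 3. Set $N\triangleq n+J$ and $\tau\triangleq K\lambda^n$. Unless stated otherwise, asymptotic notation refers to $n\to\infty$ with $J$ fixed.

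*Step 1: The cycle.* Let $a$ be $N$-periodic, with $a_0=1$, $a_1=\tau s$, $a_n=\tau t$, and all other entries in a period zero. For bounded real $(s,t)$, the periodic response of (6) satisfies

$$f_k=\phi_k+\tau t\phi_{k-n}+O(\tau\lambda^k),\qquad1\le k\le N.$$

We impose the two conditions

$$f_{n+1}+\rho f_n=0,\qquad\sum_{k=1}^Na_kf_k=0.\tag{12}$$

After division by $\tau$, their left sides are polynomials of degree at most two in $(s,t)$. They converge to $t-t_*$ and $s+t\phi_J-\lambda^J$. This limiting affine map is invertible, so for large $n$, (12) has a real solution with $(s,t)\to(-\psi_J,t_*)$. For this solution, uniformly in $1\le k\le n$ and $0\le i\le J$,

$$f_k=\phi_k(1+o(1)),\qquad f_{n+i}=\tau\psi_i(1+o(1)).\tag{13}$$

In particular, no $f_k$ is zero.

*Step 2: The echo.* Regard $N$-periodic sequences as elements of $\mathbb R[z]/(z^N-1)$ with the $\ell^1$ norm. Then, $a=1+O(\tau)$ is invertible. By (12) and (13), the sequence $(a_kf_k)$ equals $f_N(1-z)+O(\tau^2)$.

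Let $c(z)=\sum_{j=1}^Nc_jz^j$ represent the quotient of this sequence by $a$, and set $c_j=0$ for $j>N$. Then, $c(1)=0$ and

$$\sum_jc_ja_{k-j}=a_kf_k,\qquad |c_N-f_N|+|c_1+f_N|+\sum_{j=2}^{N-1}|c_j|=O(\tau^2).\tag{14}$$

Since $c(0)=c(1)=0$, the function $h(z)\triangleq c(z)/\phi(z)$ is a real polynomial of degree at most $N$. With its coefficients in (7), the cycle is a solution of (6) and (7).

*Step 3: Stability.* Define $b_{k,j}\triangleq c_j-a_k\phi_j$. For $k\ge N$, each solution of the linearization about the cycle satisfies

$$f_k(\delta a_k)^*=\sum_{j=1}^kb_{k,j}\,\delta a_{k-j}+O(\lambda^k),$$

where the last term is due to the initial state. It suffices to find positive $N$-periodic weights $W_k$ such that

$$\sum_{j\ge1}|b_{k,j}|W_{k-j}<|f_k|W_k,\qquad1\le k\le N.\tag{15}$$

Indeed, (15) remains true with a factor $\theta^{-j}$ in the sum, for some $\theta\in(\lambda,1)$. Induction then gives $\delta a_k=O(\theta^k)$ as $k\to\infty$, and (6) is a stable linear system driven by $a$.

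By (14), $\sum_jb_{k,j}a_{k-j}=0$. Since $a_0=1$, it follows that $|b_{k,k}|\le\sum_{j\ne k}|b_{k,j}||a_{k-j}|$. Take $W_0=1$. The left side of (15) is then at most

$$\sum_{j\ge1,\ j\ne k}\big(|c_j|+|a_k||\phi_j|\big)\big(W_{k-j}+|a_{k-j}|\big).\tag{16}$$

Take $W_k=\tau\xi$ for $1\le k<n$ and $W_{n+i}=\tau\xi_i$ for $0\le i<J$, where $\xi,\xi_i>0$ do not depend on $n$. Define

$$\vartheta\triangleq|\psi_J|,\qquad \Phi\triangleq\sum_j|\phi_j|,\qquad c_\phi\triangleq\inf_{j\ge1}\frac{|\phi_j|}{K\lambda^j}>0.$$

For $k=1,2$, (16) is $O(\tau^2)$, whereas $|f_k|W_k\asymp\tau$. By (13) and (14), the remaining inequalities in (15) hold for large $n$ if

$$\begin{aligned}
2\vartheta&<c_\phi &&(3\le k<n),\\
\vartheta(\xi_0+t_*+\xi)+t_*\Phi\xi&<\xi_0 &&(k=n),\\
\vartheta(\xi_1+\xi_0+t_*)&<|\psi_1|\xi_1 &&(k=n+1),\\
\vartheta(\xi_i+\xi_{i-1})&<|\psi_i|\xi_i &&(k=n+i,\ 2\le i<J),\\
t_*|\phi_J|+\Phi\xi+\sum_{i=0}^{J-1}|\phi_{J-i}|\xi_i&<\vartheta &&(k=N).
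\end{aligned}\tag{17}$$

It remains to choose $J$. In the rest of this proof, asymptotic notation refers to $J\to\infty$. By (11), there is $c'>0$ such that $|\psi_i|-\vartheta\ge c'\lambda^i$ for all $0\le i<J$ and all large $J$. Set

$$\xi=\vartheta^2,\qquad\xi_0=\xi_1=\sqrt\vartheta,\qquad \xi_i=\frac{2\vartheta}{|\psi_i|-\vartheta}\,\xi_{i-1}\quad(2\le i<J).$$

The first four lines of (17) hold for large $J$.

The factor in the recursion is $O(\lambda^{J-i})$. Hence, all products of distinct factors are uniformly bounded, and the first factor is $O(\vartheta)$. Thus, $\xi_i=O(\vartheta^{3/2})$ uniformly for $i\ge2$. The left side of the last line of (17) is therefore $t_*|\phi_J|+O(\vartheta^{3/2})$, which is less than $\vartheta$ by (11). ∎

## Appendix C: Proof of Theorem 2

*Step 1: The perturbed plant.* Let $e\in\mathbb R^m$ be a coordinate vector with $\sigma\triangleq\|M_*e\|>0$. After multiplying $G_{yu}$ by a constant arbitrarily close to 1, we can assume that Proposition 1 applies to

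$$\rho\triangleq\frac{\mu\sigma^2}{\nu_1+\sigma^2}.$$

Fix the resulting $N$ and $h_j$, and mark the periodic solution with a superscript $\circ$.

Choose $b\in\mathbb R^2$ that is not a multiple of $M_*e$. A unitary change of the complex output coordinates, applied to both $y_k$ and $M_k$, preserves (4). After such a change and a positive rescaling of $b$,

$$M_*e=[\sigma\ \ 0]^{\rm T},\qquad\gamma b=[b_1\ \ 1]^{\rm T}.$$

Let $\varepsilon>0$ be small. The constants in $O(\cdot)$ below depend on these fixed choices, but not on $\varepsilon$, $T_{\rm s}$, or time.

Take $T_{\rm s}$ so long that $\Gamma\le\varepsilon^2/4$ and every mode of $A$ has time constant at most $\delta T_{\rm s}$. Define

$$\tilde G_{yu}(s)\triangleq G_{yu}(s)+\varepsilon be^{\rm T}\sum_{j=0}^Nh_jF_j(s),$$

where $F_0\triangleq1$ and $F_j(s)\triangleq[1+s(jT_{\rm s}-\tau)/r]^{-r}$ for $j\ge1$. Here, $\tau>0$ is small and $r$ is a large integer. In the original coordinates, $\tilde G_{yu}$ has real coefficients.

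For $j\ge1$, the impulse response of $F_j$ is a probability density that concentrates at its mean $jT_{\rm s}-\tau$ as $r\to\infty$. Thus, $\|F_j\|_\infty=1$. A delay $\theta$ spans at most $1+\theta/T_{\rm s}$ updates, so the transient gain of $F_j$ is at most $2(j+1)$. Its poles tend to $-\infty$ as $r\to\infty$. Hence, *i)* holds for small $\varepsilon$ and large $r$.

If $t$ is a sampling instant and $2\tau$ is less than the sampling interval, then $u$ is a single sinusoid on $[t-jT_{\rm s},t-jT_{\rm s}+2\tau]$. Take $\tau$ small and then $r$ large. The $k$th DFT value of $F_ju$ then differs from $u_{k-j}$ by an arbitrarily small multiple of $\sup_{i\le k}\|u_i\|$.

*Step 2: The initial conditions.* Let $e_2\triangleq[0\ \ 1]^{\rm T}$. Choose a constant amplitude $\bar u$ for which the steady-state output of the perturbed plant is $Re_2$. Divide all signals by $R$. This replaces $\nu_2$ by $\nu_2/R^2$, which is at most $\varepsilon^3$ for large $R$.

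For $j<0$, define $u_j\triangleq\bar u+\varepsilon\sigma^{-2}q_j^\circ e$. Let $x(0)$ range over a sufficiently small neighborhood of the state produced by these past inputs and the disturbance. By linearity and Step 1,

$$y_k=e_2+M_*(u_k-\bar u)+\varepsilon be^{\rm T}\sum_{j=0}^Nh_j(u_{k-j}-\bar u)+w_k,\tag{18}$$

where $\|w_k\|\le\varepsilon^3+\varepsilon^2\sup_{j\le k}\|u_j-\bar u\|$.

Let $\Pi\triangleq I-ee^{\rm T}$, and define $q_k$, $\zeta_k$, and $p_k$ by

$$e^{\rm T}(u_k-\bar u)=\varepsilon\sigma^{-2}q_k,\qquad z_k\triangleq M_ke=\begin{bmatrix}\sigma+\varepsilon\zeta_k\\ \varepsilon p_k^*\end{bmatrix}.$$

Set $X_k\triangleq(\zeta_k,p_k,q_k,\dots,q_{k-N})$. Let $\mathcal F$ be the map given by (6), (7), and

$$\zeta_{k+1}=(1-\gamma)\zeta_k+b_1a_k^*.$$

The added equation is a stable filter. Thus, $\mathcal F$ has the exponentially stable cycle $X_k^\circ$ with $\zeta_k^\circ=b_1p_k^\circ$. We take the open set of $(u_0,M_0)$ defined by

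$$\|X_0-X_0^\circ\|<\varepsilon,\qquad\|M_0\Pi\|<\varepsilon^4,\qquad\|\Pi(u_0-\bar u)\|<\varepsilon^4.$$

We prove by induction that, for all $j\ge0$,

$$\|X_j-X_j^\circ\|\le\sqrt\varepsilon,\qquad\|M_j\Pi\|\le\varepsilon^3,\qquad\|\Pi(u_j-\bar u)\|\le\varepsilon^3.\tag{19}$$

*Step 3: Motion near the cycle.* Assume (19) for $j\le k$. Let $f_j$ and $a_j$ be the functions of $X_j$ given by (6) and (7). For small $\varepsilon$, $|f_j|$ is bounded away from zero. From (18),

$$y_j=\begin{bmatrix}\varepsilon q_j/\sigma\\1\end{bmatrix}+O(\varepsilon^2),\qquad g_j=\varepsilon\big(f_j+O(\varepsilon)\big)e+O(\varepsilon^3).$$

Also, $\rho_j=\rho/\sigma^2+O(\varepsilon)$. Hence, $q_{j+1}=q_j-\rho f_j+O(\varepsilon)$ and $w_{j+1}=O(\varepsilon^3)$. Differencing (18) now yields

$$r_j=\varepsilon^2f_j\left(\begin{bmatrix}\zeta_j\\p_j^*\end{bmatrix}-a_j^*b\right)+O(\varepsilon^3),\qquad \eta_j=\frac{\gamma+O(\varepsilon)}{\varepsilon^2|f_j|^2}.\tag{20}$$

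Substituting (20) into $z_{j+1}=z_j-\eta_jr_jg_j^*e$ gives

$$X_{j+1}=\mathcal F(X_j)+O(\varepsilon),\qquad j\le k.$$

Since $\mathcal F$ is smooth near the exponentially stable cycle, $\|X_j-X_j^\circ\|=O(\varepsilon)$ for $j\le k+1$. This gives the first inequality in (19) at $k+1$.

*Step 4: Collapse of the rank.* By (5) and (20), $L_j=O(1)$ and

$$\det L_j=\Big(1+\frac{a_j-\gamma p_j}{f_j}\Big)^*+O(\varepsilon)=\rho+\frac{f_{j+1}^\circ}{f_j^\circ}+O(\varepsilon).$$

Since $f_{n+1}^\circ=-\rho f_n^\circ$, any product of $N$ consecutive determinants is $O(\varepsilon)$. For small $\varepsilon$, its modulus is at most $1/2$.

The vectors $z_j$ and $e_2$ form a uniformly conditioned basis, and $L_jz_j=z_{j+1}$. Write

$$L_{j-1}\cdots L_0e_2=s_jz_j+t_je_2.$$

Taking determinants gives $t_j=O(2^{-j/N})$. Comparing first components at consecutive steps gives $s_{j+1}-s_j=O(|t_j|)$. Thus, the total variation of $s_j$ up to time $k+1$ is $O(1)$.

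Write $M_0\Pi=z_0n_1^*+e_2n_2^*$, where $n_1,n_2=O(\varepsilon^4)$. By (4) and (5),

$$M_j\Pi=z_j(n_1+s_j^*n_2)^*+t_je_2n_2^*,\tag{21}$$

$$\Pi(u_{j+1}-u_j)=(n_1+s_j^*n_2)\,e^{\rm T}(u_{j+1}-u_j)+O(\varepsilon^4|t_j|).\tag{22}$$

Equation (21) gives $M_{k+1}\Pi=O(\varepsilon^4)$. Since $e^{\rm T}(u_j-\bar u)=O(\varepsilon)$, summing (22) by parts gives $\Pi(u_{k+1}-\bar u)=O(\varepsilon^4)$. This completes the induction.

Consequently, for all $k$,

$$y_k=e_2+O(\varepsilon),\qquad u_k=\bar u+O(\varepsilon),\qquad \|u_{k+1}-u_k\|\asymp\varepsilon.$$

By (21), $M_k-t_ke_2n_2^*$ has rank one, and $t_k\to0$ exponentially. Undoing the scaling by $R$ proves *ii)*. ∎

## Appendix D: Proof of Theorem 3

By (9), $M$ remains a scalar multiple of $M(0)$, and $\hat u$ moves only along $M(0)^*$. For almost every $M(0)$, $M_*M(0)^*\ne0$. The constant transverse part of $\hat u$ can be absorbed into the disturbance. By Fubini's theorem, it suffices to treat $m=1$ and $M(0)\ne0$.

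Define $v\triangleq\dot{\hat u}$, $Y\triangleq M_*\hat u+\hat d$, and $w\triangleq\hat y-Y$. In the variable $\hat ye^{\jmath\omega t}$, (8) is time invariant, with characteristic polynomial $s^2+\beta s+\omega^2$. Let the real vector $\chi$ be the deviation of $(x,\hat ye^{\jmath\omega t})$ from the steady state associated with the current $\hat u$. Then,

$$\dot\chi=\mathcal A\chi+\mathcal B(t)v,\qquad w=\mathcal C(t)\chi,\qquad\dot Y=M_*v,\tag{23}$$

where $\mathcal A$ is asymptotically stable, and $\mathcal B$ and $\mathcal C$ are smooth, periodic, and real linear.

Since $\kappa\ge1$ and $V$ is nonincreasing, $a$ is bounded and

$$b\le c(1+|\ln a|)\tag{24}$$

for some $c>0$. Thus, the solution exists for all time, and $v$, $\chi$, and $\dot{\hat y}$ are bounded.

*Step 1: $v$ is square integrable.* We use the contradiction strategy of adaptive low-gain control [8]. Suppose that $S(T)\triangleq\int_0^T|v|^2\to\infty$. By (10), $V\to-\infty$, so $M\to0$. By (24), $|M|(1+|\hat y|)^i\to0$ for every $i$.

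Equation (9) can be written as

$$\dot M=\eta(\dot{\hat y}-Mv)v^*,\qquad\eta\triangleq\frac{\gamma}{\rho^2(\nu_2+ab)},\tag{25}$$

and $\eta$ tends to a limit $\eta_0>0$. Differentiating $v=-\rho M^*\hat y$ and using (25) gives $|\dot v|=o(1)(|\dot{\hat y}|+|v|)$. By (23), $\int_0^T(|w|^2+|\dot w|^2)=O(S)$. Hence, $\int_0^T|\dot v|^2=o(S)$, and

$$\int_0^T\dot wv^*=O(1)-\int_0^Tw\dot v^*=o(S).$$

Integrating (25) yields $M(T)-M(0)=\eta_0M_*S+o(S)$. This contradicts the boundedness of $M$.

*Step 2: Convergence or escape.* By Step 1 and (23), $\chi\to0$, and $\chi$ and $\dot{\hat y}$ are square integrable. By (25), $M$ converges. By (10), $V$ has a finite limit.

If $\lim M\ne0$, then $\hat y$ is square integrable and tends to zero. The same holds for $Y$ and $y$, and $\hat u$ converges, as required.

If $\lim M=0$, then the boundedness of $V$ gives $|\hat y|^2\asymp-\ln|M|\to\infty$. We call such a solution *escaping*. It remains to show that escaping solutions have measure zero.

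*Step 3: Coordinates for escaping solutions.* Define

$$c_0\triangleq\frac{\gamma\nu_1}{\mu\nu_2},\qquad c_1\triangleq\frac{\mu|M_*|^2}{\nu_1},\qquad Z\triangleq-\frac{M}{M_*}\exp(c_0Y^*w).$$

At each time, $(Y,Z,\chi)$ are smooth coordinates for the state. Consider the region where $|Y|\ge1$ and $|Y|(|Z|+\|\chi\|)\le1$. Let $O_2$ denote a smooth function that vanishes to second order at $(Z,\chi)=0$ and whose state derivatives up to order three are bounded in this region by a polynomial in $|Y|$, uniformly in $t$.

We have $\dot M/M=-c_0\hat y^*\dot{\hat y}+O_2$. The exponential in $Z$ cancels the term $Y^*\dot w$. Hence,

$$\dot Z/Z=-c_0c_1Z^*|Y|^2+O_2,\qquad\dot Y=c_1Z^*Y+O_2.\tag{26}$$

Along an escaping solution, $|\hat y||v|\to0$ and $\hat y$ is Lipschitz in time. Variation of constants in (23) gives $|\hat y|\|\chi\|\to0$. Thus, $\dot M/M\to0$ and $|Z|\asymp|M|$. Since $v=O(|M|^{0.9})$ and $\dot M/M\to0$, a second use of (23) gives $\chi=O(|M|^{0.9})$.

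It now follows from (26) that $\dot Z=-c_0c_1|Z|^2|Y|^2(1+o(1))$. Integrating from $t$ to $\infty$ shows that $\angle Z\to0$. Therefore, for each $K$, every escaping solution eventually remains in

$$\Omega_K\triangleq\big\{|Y|\ge K,\ \ 0<|Z|\le e^{-|Y|},\ \ \|\chi\|\le|Z|^{3/4},\ \ |\angle Z|\le1/K\big\}.$$

*Step 4: Measure zero.* We apply the usual invariant-cone argument. Let $\Theta\triangleq\ln Z$, and let $P>0$ satisfy $\mathcal A^{\rm T}P+P\mathcal A=-I$. Consider two escaping solutions that lie in $\Omega_K$ for all $t\ge T$. Denote their difference by $\Delta$, and define

$$Q\triangleq(\operatorname{Im}\Delta\Theta)^2-(\operatorname{Re}\Delta\Theta)^2-|\Delta Y|^2-\Delta\chi^{\rm T}P\Delta\chi.$$

Then, $Q\le4/K^2$. Along the first solution, set $\alpha\triangleq c_0c_1|Z||Y|^2$. For large $K$, $|\dot\Theta|\le2\alpha$. Since $\operatorname{Re}\Theta\to-\infty$, it follows that $\int_T^\infty\alpha=\infty$.

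While $Q>0$, both $\Delta\Theta$ and $\Delta Y$ are $O(1/K)$. Along the segment joining the solutions in the coordinates $(Y,\Theta,\chi)$, the moduli $|Z|$ and $|Y|$ therefore change by factors $1+O(1/K)$, and $\|\chi\|\le2|Z|^{3/4}$. The mean value theorem, applied to (23) and (26), gives

$$\begin{aligned}
|\Delta\dot\Theta+\alpha(\Delta\Theta)^*|+|\Delta\dot Y|&\le o(\alpha)(|\Delta\Theta|+|\Delta Y|)+o(\sqrt\alpha)\|\Delta\chi\|,\\
\|\Delta\dot\chi-\mathcal A\Delta\chi\|&\le o(\sqrt\alpha)(|\Delta\Theta|+|\Delta Y|+\|\Delta\chi\|).
\end{aligned}$$

Here, $o(\cdot)$ refers to $K\to\infty$ and is uniform over the solutions and over time. Young's inequality yields

$$\dot Q\ge2\alpha|\Delta\Theta|^2-o(\alpha)\big(|\Delta\Theta|^2+|\Delta Y|^2\big).$$

If $Q>0$, then $|\Delta Y|\le|\Delta\Theta|$. Thus, for a fixed large $K$, $\dot Q\ge\alpha Q$ whenever $Q>0$. Since $Q$ is bounded above and $\int_T^\infty\alpha=\infty$, we must have $Q(T)\le0$.

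Hence, among the states at time $T$ of all such solutions, $\operatorname{Im}\Theta$ is a Lipschitz function of the other coordinates. These states form a set of measure zero. The flow from time $0$ to time $T$ is a diffeomorphism onto its image, so the corresponding initial conditions also have measure zero. Taking the union over integers $T$ completes the proof. ∎
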